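\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,titlesec}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\titleformat{\section}[block]{\scshape\filcenter}{\thesection.}{5pt}{}
\titleformat{\subsection}[runin]{\scshape}{\thesubsection.}{5pt}{}[.]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\bR}{\bar{R}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}

\begin{document}

\begin{center}
{\bfseries Risk bounds in linear regression through\\
a pointwise bound on the posterior density}\\[12pt]
{\small\itshape Claude. Autonomous unpublished manuscript}
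\end{center}

{\small
\noindent{\scshape Abstract:}
Audibert and Catoni constructed a randomized estimator for least squares
regression over a convex $d$-dimensional model of finite $L^\infty$ diameter.
With probability $1-\eps$, its excess risk is at most of order
$[d+\log(\eps^{-1})]/n$, even if the noise has only a bounded conditional second
moment. We give a short proof of their theorem, for the same estimator, over the
whole range of its parameters and with no loss in the constants. It rests on a
deterministic consequence of the Cauchy--Schwarz inequality: the posterior
density is at most $m\int m$, for a function $m$ whose expectation is bounded
directly by Fubini's theorem. No PAC-Bayesian theorem, relative entropy or
union bound is needed.\\[8pt]
{\scshape 2020 Mathematics Subject Classification:} 62J05, 62F35.\\[8pt]
{\scshape Keywords:} Least squares, Heavy tails, Excess risk, Truncation,
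Randomized estimators, Harmonic mean
}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

\subsection*{The statistical task}
\addcontentsline{toc}{subsection}{The statistical task}
We observe $n$ independent copies $(X_i,Y_i)$ of a random pair
$(X,Y)\in\X\times\R$ with unknown law. The risk of a function $f:\X\to\R$ is
\[
R(f)=\E\bigl\{[Y-f(X)]^2\bigr\}.
\]
Fix functions $\varphi_1,\dots,\varphi_d$ and a compact convex set
$\Theta\subset\R^d$ of positive volume. The variables $Y$ and $\varphi_j(X)$ are
square integrable. With $f_\theta=\sum_j\theta_j\varphi_j$, put
\[
\cF=\{f_\theta:\theta\in\Theta\},\qquad \Flin=\{f_\theta:\theta\in\R^d\}.
\]
Let $f^*=f_{\theta^*}$, with $\theta^*\in\Theta$, minimize $R$ over $\cF$. One
wants an estimator whose excess risk
\[
\bR(f)=R(f)-R(f^*)
\]
is at most a multiple of $[d+\log(\eps^{-1})]/n$ with probability $1-\eps$. The
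model may be misspecified, and the noise may be heavy-tailed and depend on $X$.

\smallskip
\noindent\textbf{Notation.}
The prior $\pi$ is the uniform distribution on $\cF$, in the sense that
\[
\int u\,d\pi=\frac1{\operatorname{vol}(\Theta)}\int_\Theta u(f_\theta)\,d\theta .
\]
The $\varphi_j$ need not be linearly independent. For a random variable $U$, we
write $\|U\|_2=(\E U^2)^{1/2}$.

\subsection*{Why look for another proof}
\addcontentsline{toc}{subsection}{Why look for another proof}
Audibert and Catoni solved this problem in \cite[Theorem 4.1]{AC09}, which is
also the main result of the later version \cite[Theorem 2.1]{AC10}. Their bound
involves only the noise level and the diameter of the model. The difficulty in
proving it comes from the form of the estimator. Its weights are harmonic means
of random products, and they are divided by a random normalizing constant. The
expectation of each product is easy to compute, but two nonlinear operations
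separate it from the law of the estimator. It turns out that both can be removed
before any expectation is taken.

\subsection*{Outline and contributions}
\addcontentsline{toc}{subsection}{Outline and contributions}
Section~\ref{sec:lit} describes the existing proof and related work.
Section~\ref{sec:main} states the theorem. Section~\ref{sec:gen} states the
pointwise bound on the posterior density, which is our contribution, and two
elementary estimates for least squares. Section~\ref{sec:proofs} proves all
three statements without using any result from the references. The theorems of
\cite{AC09} on other estimators (ridge, empirical risk minimizer, min-max) are
not considered here.

\section{Known proofs and related results}\label{sec:lit}

\subsection{The localized PAC-Bayesian proof}
The argument of \cite{AC09,AC10} goes through a generic PAC-Bayesian theorem
with two priors and five auxiliary processes \cite[Theorem 5.1]{AC09}. That
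theorem joins two deviation inequalities by a union bound. The first concerns
the weight of the selected function, and uses changes of measure to localized
priors. The second concerns the normalizing constant. It requires a lemma
exchanging expectations and harmonic means \cite[Lemma 6.11]{AC09}, obtained by
repeated use of the duality formula for the Kullback--Leibler divergence.

The generic theorem is then converted into an excess risk bound under a variance
condition and a complexity condition \cite[Theorem 5.5]{AC09}. Finally these
conditions are checked for least squares, the second one by integration in polar
coordinates \cite[Lemmas 5.6 and 5.3]{AC09}.

\subsection{Other posteriors built on pairwise comparisons}
Baraud \cite{Bar24} and Baraud and Romon \cite{BR26} build posterior
distributions from robust tests between pairs of parameters. They analyze them
through Laplace transforms of combinations of two tests and a doubling condition
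on the prior. Khribch and Alquier \cite{KA26} study a posterior of the same
form as the one below, with a bounded contrast adapted to the Hellinger
distance. Their analysis combines PAC-Bayesian inequalities by a union bound.
These works deal with other estimators, and we know of no proof of the theorem
of Audibert and Catoni besides their own.

\subsection{Conclusion of the survey}
Several ingredients below are borrowed. The estimator, the identity
\eqref{eq:id} and the moment estimate \eqref{eq:moment}, with its short
derivation, come from \cite{AC09}. So does the statement of \eqref{eq:volume}.
We prove it by shrinking $\Theta$ towards the optimum, a standard device in the
study of exponential weights \cite{BK99,HAK07}. Weighting the prior by an
exponential of the risk is Catoni's localization \cite{Cat07}; see also Zhang
\cite{Zha06}. Catoni also remarks in \cite[Chapter 1]{Cat07} that applying the
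Cauchy--Schwarz inequality to exponential moments can replace a union bound.
Inequality \eqref{eq:cs} is the classical variational bound for a harmonic mean.

The step that we believe to be new is Lemma~\ref{le:dom}, in which one linear
expression controls both the weights and the inverse of their integral. It
makes the generic theorem, its two deviation inequalities and the exchange lemma
unnecessary.

\section{The risk bound for the truncated PAC-Bayes algorithm}\label{sec:main}

Given $\lam>0$ and $f,g\in\cF$, define
\begin{align}
W_i(g,f)&=\lam\bigl\{[Y_i-g(X_i)]^2-[Y_i-f(X_i)]^2\bigr\},\notag\\
K(g,f)&=\prod_{i=1}^n\bigl[1+W_i(g,f)+\tfrac12W_i(g,f)^2\bigr].\label{eq:K}
\end{align}
Each factor is at least $1/2$ and is a polynomial in the parameters of $f$ and
$g$. For every sample, $K$ is therefore positive and bounded on $\cF^2$. The
posterior distribution $\hpi$ is given by
\begin{equation}\label{eq:post}
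w(f)=\biggl(\int\frac{\pi(dg)}{K(g,f)}\biggr)^{-1},
\qquad
\frac{d\hpi}{d\pi}(f)=\frac{w(f)}{\int w\,d\pi}.
\end{equation}
As $W_i(g,f)=-W_i(f,g)$, the weight $w$ is the function
$\exp(-\hat{\mathcal E})$ of \cite[Section 4]{AC09}, and $\hpi$ is exactly the
posterior considered there. Given the sample, $\hf$ is drawn from $\hpi$.
Probabilities and expectations cover both the sample and this draw.

\begin{thm}\label{th:main}
Suppose that $H\ge0$ and $\sigma>0$ satisfy, for all $f,g\in\cF$ and $x\in\X$,
\begin{equation}\label{eq:hyp}
|f(x)-g(x)|\le H,\qquad
\E\bigl\{[Y-f^*(X)]^2\,\big|\,X=x\bigr\}\le\sigma^2.
\end{equation}
Put $V=(2\sigma+H)^2$ and $\eta=\lam V$. Take $0<\eta'<1-\eta$ and set
\[
C_1=\frac1{\eta(1-\eta-\eta')}\log\frac{(1+\eta)^2}{\eta'(1-\eta)},
\qquad
C_2=\frac2{\eta(1-\eta-\eta')}.
\]
Let $D=d/2$ if $f^*$ minimizes $R$ over $\Flin$, and $D=d$ otherwise. For every
$\eps>0$, the inequality
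\begin{equation}\label{eq:main}
R(\hf)-R(f^*)\le(2\sigma+H)^2\,\frac{C_1D+C_2\log(\eps^{-1})}{n}
\end{equation}
holds with probability at least $1-\eps$. The choice $\lam=0.32/V$,
$\eta'=0.18$ gives $C_2=12.5$ and $C_1D\le16.6\,d$, or $C_1D\le 8.3\,d$ when
$f^*$ minimizes $R$ over $\Flin$.
\end{thm}

\begin{proof}
See Section~\ref{sec:pmain}.
\end{proof}

This is \cite[Theorem 4.1]{AC09}, with $\log(2\eps^{-1})$ improved to
$\log(\eps^{-1})$.

\begin{rmk}
The proof bounds an exponential moment of $\bR(\hf)$; see \eqref{eq:laplace}.
Since $\exp(\gamma\bR/2)$ is convex for $\gamma\ge0$, this moment does not
increase when $\hf$ is replaced by the posterior mean $\int f\,\hpi(df)$. Hence
the posterior mean satisfies \eqref{eq:main} with the same constants. Such a
bound is stated with an unspecified constant in \cite[Remark 4.1]{AC09}.
\end{rmk}

\begin{rmk}
Assumption \eqref{eq:hyp} serves only to obtain the variance bound
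\eqref{eq:var}. The theorem thus holds with $(2\sigma+H)^2$ replaced by any
$V>0$ for which \eqref{eq:var} is true on $\cF$, such as the one in
\cite[Remark 4.2]{AC09}.
\end{rmk}

\section{A generic pointwise bound}\label{sec:gen}

\subsection{The bound on the posterior density}
The next statement involves neither a loss function nor a random sample.

\begin{lemma}\label{le:dom}
Let $(\cF,\pi)$ be any probability space, and $K$ a positive bounded measurable
function on $\cF^2$ such that
\begin{equation}\label{eq:rec}
K(f,g)\,K(g,f)\ge1\qquad\text{for all }f,g\in\cF.
\end{equation}
Define $\hpi$ by \eqref{eq:post}. Let $q$ be a bounded probability density with
respect to $\pi$, and put
\[
m(f)=\int q(g)^2K(g,f)\,\pi(dg).
\]
Then, for every $f\in\cF$,
\begin{equation}\label{eq:dom}
\frac{d\hpi}{d\pi}(f)\le m(f)\int m\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
See Section~\ref{sec:pdom}.
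\end{proof}

\subsection{Application to least squares}
The kernel \eqref{eq:K} satisfies \eqref{eq:rec}, because
\begin{equation}\label{eq:id}
(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1.
\end{equation}
The rest of what we need about the model is expressed in terms of
\[
a=\lam n(1+\eta),\qquad b=\lam n(1-\eta),\qquad Z(t)=\int e^{-t\bR}\,d\pi .
\]

\begin{lemma}\label{le:ls}
In the setting of Theorem~\ref{th:main},
\begin{align}
\E K(g,f)&\le\exp\bigl[a\bR(g)-b\bR(f)\bigr]&&\text{for }f,g\in\cF,
\label{eq:moment}\\
Z(t)&\le(a/t)^D\,Z(a)&&\text{for }0<t\le a.\label{eq:volume}
\end{align}
\end{lemma}

\begin{proof}
See Section~\ref{sec:pls}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Main idea of the proofs}
Suppose for a moment that the factors in \eqref{eq:K} were $e^{W_i(g,f)}$. Then
$\hpi$ would be the usual Gibbs posterior, with density $p$ say, and we would
have $K(g,f)=p(f)/p(g)$. The choice $q=p$ would give $m=p$, and equality in
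\eqref{eq:dom}. This suggests taking for $q$ a nonrandom counterpart of the
Gibbs density, proportional to $e^{-a\bR}$. As $m$ is linear in $K$, its
expectation is then controlled by \eqref{eq:moment}. One of the two factors
$q(g)$ cancels the growth $e^{a\bR(g)}$, and the other integrates to one.

\subsection{Proof of Lemma \ref{le:dom}}\label{sec:pdom}
By \eqref{eq:rec}, $K$ is also bounded away from zero, so all the integrals
below are finite and positive. For a positive function $u$, the Cauchy--Schwarz
inequality applied to $1=\int\sqrt u\,(q/\sqrt u)\,d\pi$ gives
\begin{equation}\label{eq:cs}
\frac1{\int u\,d\pi}\le\int\frac{q^2}{u}\,d\pi .
\end{equation}
With $u=1/K(\cdot,f)$, this reads $w(f)\le m(f)$. With $u=w$, it gives, by
\eqref{eq:rec},
\[
\frac1{\int w\,d\pi}
\le\iint\frac{q(g)^2}{K(f,g)}\,\pi(df)\pi(dg)
\le\iint q(g)^2K(g,f)\,\pi(df)\pi(dg)=\int m\,d\pi .
\]
The product of these two bounds is \eqref{eq:dom}.\qed

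\subsection{Proof of Lemma \ref{le:ls}}\label{sec:pls}
Fix $f\in\cF$ and write $h=f(X)-f^*(X)$ and $\xi=Y-f^*(X)$. Since $\cF$ is
convex, for $0\le s\le1$ we have
\[
0\le\bR\bigl(f^*+s(f-f^*)\bigr)=s^2\,\E(h^2)-2s\,\E(h\xi).
\]
Letting $s$ decrease to $0$ shows that $\E(h\xi)\le0$. If $f^*$ minimizes $R$
over $\Flin$, negative $s$ are allowed too, so that $\E(h\xi)=0$. The ratio
$d/D$ is $2$ in this case and $1$ otherwise. In both cases, for $0\le s\le 1$,
\begin{equation}\label{eq:ray}
\E(h^2)\le\bR(f)\qquad\text{and}\qquad
\bR\bigl(f^*+s(f-f^*)\bigr)\le s^{d/D}\,\bR(f).
\end{equation}

The excess loss $L_f=h^2-2h\xi$ has mean $\bR(f)$. By \eqref{eq:hyp},
$\|L_f\|_2\le\|h^2\|_2+2\|h\xi\|_2\le(H+2\sigma)\|h\|_2$, so
\begin{equation}\label{eq:var}
\E(L_f^2)\le V\bR(f).
\end{equation}
The $W_i(g,f)$ are independent copies of $W=\lam(L_g-L_f)$, and
$W^2/2\le\lam^2(L_g^2+L_f^2)$. Therefore
\begin{align*}
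\E K(g,f)&=\bigl[1+\E(W)+\E(W^2)/2\bigr]^n\\
&\le\exp\bigl\{\lam n[\bR(g)-\bR(f)]+\lam^2nV[\bR(g)+\bR(f)]\bigr\},
\end{align*}
which is \eqref{eq:moment}.

Now take $s=(t/a)^{D/d}\le1$. The map $\theta\mapsto\theta^*+s(\theta-\theta^*)$
sends $\Theta$ into itself and has Jacobian $s^d$. Restricting the integral
$Z(a)$ to its image and using \eqref{eq:ray}, we get
\[
Z(a)\ge s^d\int e^{-a\bR(f^*+s(f-f^*))}\,\pi(df)\ge(t/a)^D\,Z(t),
\]
which is \eqref{eq:volume}.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pmain}
Apply Lemma~\ref{le:dom} with $q=e^{-a\bR}/Z(a)$. For $0\le\gamma<b$, it gives
\[
\int e^{\gamma\bR}\,d\hpi\le S_\gamma S_0,
\qquad\text{where}\quad S_\gamma=\int e^{\gamma\bR}\,m\,d\pi .
\]
By Fubini's theorem and \eqref{eq:moment}, $\E\,m(f)\le e^{-b\bR(f)}/Z(a)$.
Hence, by \eqref{eq:volume},
\[
\E S_\gamma\le\frac{Z(b-\gamma)}{Z(a)}\le\Bigl(\frac a{b-\gamma}\Bigr)^D .
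\]
The Cauchy--Schwarz inequality, first for the draw and then for the sample,
yields
\begin{equation}\label{eq:laplace}
\E\,e^{\gamma\bR(\hf)/2}\le\E\sqrt{S_\gamma S_0}\le\sqrt{\E S_\gamma\;\E S_0}
\le\biggl(\frac{a^2}{b(b-\gamma)}\biggr)^{D/2}.
\end{equation}
Choose $\gamma=\lam n(1-\eta-\eta')$, so that $b-\gamma=\lam n\eta'$. By
Markov's inequality, with probability at least $1-\eps$,
\[
\gamma\bR(\hf)\le D\log\frac{(1+\eta)^2}{\eta'(1-\eta)}+2\log(\eps^{-1}).
\]
Since $\gamma=n\eta(1-\eta-\eta')/V$, this is \eqref{eq:main}. For $\eta=0.32$
and $\eta'=0.18$, we have $\eta(1-\eta-\eta')=0.16$, so $C_2=12.5$ and
$C_1=\log(242/17)/0.16<16.6$.\qed

\end{document}
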